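\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\K}{\mathbf K}
\newcommand{\G}{\mathbf G}
\newcommand{\T}{\mathbf T}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\I}{\mathbf I}
\newcommand{\g}{\mathbf g}
\newcommand{\cc}{\mathbf c}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Ns}{N_{\mathrm s}}
\newcommand{\e}{\mathrm e}

\title{Adaptive Quantum Kernel Factorization under Finite-Shot Measurements: A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pivoted Cholesky factorization approximates a quantum Gram matrix from a few of its columns, but those columns are known only up to shot noise. Do and Nguyen proved that the resulting factor stays close to the exact factor with the same pivots. Their proof follows three coupled error sequences through every iteration. We give a shorter proof in which no error is propagated. The noisy run computes the exact Cholesky factor of the measured pivot block, so the two factors can be compared in one step, using the inequality $\|\X-\I\|_F\le\|\X-\X^{-\top}\|_F$ for triangular $\X$ with positive diagonal. The argument is self-contained, holds at every noise level, and needs no assumed bound on the factor rows. At rank $r$ and pivot floor $\tau$, it replaces a recursively defined constant by $2\e r\tau^{1-r}$. A short addition gives the constant $r4^r/\tau$, with the floor imposed only on the observed pivots. We also derive the accompanying guarantees for quantum support vector machines (QSVMs).
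\end{abstract}

\section{INTRODUCTION}

A quantum kernel classifier learns from overlaps between quantum feature states \citep{Havlicek2019}. Each overlap must be estimated by running a circuit many times, so a full Gram matrix on $n$ samples costs on the order of $n^2\Ns$ runs at $\Ns$ shots per entry. The ICAQKL algorithm of \citet{DoNguyen2026a} lowers this to $O(nr\Ns)$ by measuring only the $r$ columns chosen by a pivoted Cholesky factorization.

The guarantees for ICAQKL rest on one result, Theorem~2 of that paper. It compares the measured factor $\wh\G$ with the factor $\G$ that exact entries would produce along the same pivots. If the path is stable and the measurements are accurate to within $\eta$, then $\|\wh\G-\G\|_2$ is at most a constant times $\sqrt n\,\eta$. The apparent obstacle is feedback: an error in one column enters all later columns and all later normalizations. The original proof accordingly tracks a column error, a row error and a score error, bounds each in terms of the others, and closes the system by induction.

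We show that this feedback never has to be estimated. Let $\W$ be the $r\times r$ block of the kernel on the pivots, $\T$ its Cholesky factor, and $\cc_i$ the vector of kernel values between sample $i$ and the pivots. The $i$th row of $\G$ is $\g_i=\T^{-1}\cc_i$. The same formula holds, with hats, for the noisy run. With $\X=\wh\T^{-1}\T$, the core of the proof is then
\begin{gather}
\wh\g_i-\g_i=\wh\T^{-1}(\wh\cc_i-\cc_i)+(\X-\I)\g_i,\label{eq:row}\\
\|\X-\I\|_F\le\|\X-\X^{-\top}\|_F=\big\|\wh\T^{-1}(\W-\wh\W)\T^{-\top}\big\|_F.\label{eq:key}
\end{gather}
The differences $\wh\cc_i-\cc_i$ and $\W-\wh\W$ consist of raw measurement errors, and the pivot floor bounds the two inverses through a determinant.

The contributions are the following.
\begin{itemize}
\item \textbf{A one-step proof of kernel stability.} Theorem~\ref{thm:main} gives every conclusion of the original theorem, under fewer hypotheses and with a closed-form constant. Its complete proof, Appendix~\ref{app:main}, invokes no outside perturbation result.
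\item \textbf{A bound in observed quantities.} Proposition~\ref{prop:observed} removes the floor on the exact pivots, which cannot be observed, and makes the dependence on $1/\tau$ linear.
\item \textbf{The full chain to the classifier.} Theorems~\ref{thm:conc} and~\ref{thm:svm} supply the concentration and QSVM statements on either side of the main result. Our theorem numbers match those of \citet{DoNguyen2026a}.
\end{itemize}

\section{RELATED WORKS}

Incomplete Cholesky factorization is a standard way to compress kernel matrices \citep{Fine2001,Harbrecht2012}, and with exact entries it computes the Nystr\"om approximation on its pivots \citep{Chen2025}. The finite-shot algorithm, the same-path comparator and the theorem reproved here are due to \citet{DoNguyen2026a}. We know of no other proof of that theorem. In later work, \citet{DoNguyen2026b} perturb the measured blocks of a Nystr\"om approximation directly. That analysis uses a ridge term and landmarks fixed in advance, and does not concern the triangular factor.

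Our viewpoint comes from numerical linear algebra. Regarding a computed factor as the exact factor of nearby data is backward error analysis. \citet{Higham1990} developed it for semidefinite Cholesky factorization, including the $4^r$ growth bound under greedy pivoting that reappears in Proposition~\ref{prop:observed}. The identities in Lemma~\ref{lem:block} are classical for exact entries. What we check is that noise and score clipping leave them intact.

The sensitivity of the Cholesky factor has also been studied at length. \citet{Sun1991}, \citet{Stewart1993} and \citet{Chang2010} give bounds for small perturbations. \citet{Edelman1995} bound $\X-\I$ by $\X\X^\top-\I$ without a smallness condition, losing a factor $O(\log r)$ in the spectral norm. \citet[Proposition~2.1]{Distefano2026} obtain a Lipschitz estimate by differentiating the Cholesky map and applying the mean value inequality. After our reduction to the pivot block, such an estimate could be quoted in place of \eqref{eq:key}, but its proof would then be part of the argument. Normalizing by both factors, as in \eqref{eq:key}, needs only a comparison of entries. Splitting a perturbation equation into triangular parts is a standard device in this literature, and we claim no priority for Lemma~\ref{lem:tri} as a matrix inequality.

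\section{PRELIMINARIES}

This section fixes the model of \citet{DoNguyen2026a} in lighter notation.

\textbf{Kernel and measurements.}
For unit feature states $\phi_1,\dots,\phi_n$, the fidelity kernel is $K_{ij}=|\langle\phi_i|\phi_j\rangle|^2$. It is the Hilbert--Schmidt Gram matrix of the projectors $|\phi_i\rangle\langle\phi_i|$. Hence $\K$ is positive semidefinite (PSD), with unit diagonal and entries in $[0,1]$. When an off-diagonal entry is first needed, it is estimated by the mean $\wh K_{ij}$ of $\Ns$ fresh independent Bernoulli$(K_{ij})$ variables. Estimates are stored, so $\wh K_{ij}=\wh K_{ji}$, and $\wh K_{ii}=1$ is not measured.

\textbf{Finite-shot factor.}
Start from scores $\wh s_{i,0}=1$. At step $t$, ICAQKL picks an unused index $p_t$ with the largest score $\wh s_{i,t-1}$, and stops if that score is at most a tolerance $\varepsilon\ge0$. Otherwise it sets, for every $i$,
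\begin{equation}\label{eq:noisy}
\wh G_{it}=\frac{\wh K_{ip_t}-\sum_{\ell<t}\wh G_{i\ell}\wh G_{p_t\ell}}{\sqrt{\wh s_{p_t,t-1}}},
\qquad
\wh s_{i,t}=\max\big\{\wh s_{i,t-1}-\wh G_{it}^2,\,0\big\}.
\end{equation}
After $r$ steps the surrogate kernel is $\wt\K=\wh\G\wh\G^\top$, where $\wh\G\in\mathbb R^{n\times r}$.

\textbf{Exact comparator.}
The comparator uses the same pivots and the true entries:
\begin{equation}\label{eq:exact}
G_{it}=\frac{K_{ip_t}-\sum_{\ell<t}G_{i\ell}G_{p_t\ell}}{\sqrt{d_{p_t,t-1}}},
\qquad
d_{i,t}=1-\sum_{\ell\le t}G_{i\ell}^2 .
\end{equation}
We write $\g_i,\wh\g_i\in\mathbb R^r$ for the rows of $\G,\wh\G$, viewed as column vectors, and put
\[
\Delta_r=\|\wh\G-\G\|_2,\quad
\beta_r=\|\G\|_2,\quad
\varepsilon_r=\|\K-\G\G^\top\|_2,\quad
\mathcal E_r=\|\K-\wt\K\|_2 .
\]

\begin{assumption}[Pivot floor]\label{ass:floor}
For some $\tau>0$, both $\wh s_{p_t,t-1}\ge\tau$ and $d_{p_t,t-1}\ge\tau$ for $t=1,\dots,r$.
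\end{assumption}

The first pivot equals $1$, so $\tau\le1$. The stable-path conditions of \citet{DoNguyen2026a} consist of Assumption~\ref{ass:floor}, a bound $B$ on the row norms of both factors, and a bound $\kappa$ on the diagonal of $\K$, which here equals $1$. We use only Assumption~\ref{ass:floor}.

\section{METHODOLOGY}

Randomness enters only through the accuracy of the measured entries. We record that accuracy first, then state the deterministic stability bound, and finally pass to the classifier. Complete proofs are in the Appendix.

\subsection{Accuracy of Adaptive Measurements}

\begin{theorem}[Entrywise concentration; \citealp{DoNguyen2026a}]\label{thm:conc}
Let $M_r$ be a deterministic upper bound on the number of entries measured through step $r$, such as $\sum_{t\le r}(n-t)$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every measured entry satisfies
\[
|\wh K_{ij}-K_{ij}|\le\eta_s:=\sqrt{\frac{\log(2M_r/\delta)}{2\Ns}} .
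\]
\end{theorem}

\subsection{One-Step Stability of the Factor}

\begin{theorem}[Kernel stability along the selected path]\label{thm:main}
Let Assumption~\ref{ass:floor} hold, and suppose every measured entry is within $\eta$ of its true value. With $C_{r,\tau}=2\e\,r\,\tau^{1-r}$,
\begin{equation}\label{eq:factor}
\max_i\|\wh\g_i-\g_i\|_2\le C_{r,\tau}\,\eta,
\qquad
\Delta_r\le\sqrt n\,C_{r,\tau}\,\eta,
\end{equation}
and
\begin{equation}\label{eq:kernel}
\mathcal E_r\le\varepsilon_r+(2\beta_r+\Delta_r)\Delta_r .
\end{equation}
In particular, on the event of Theorem~\ref{thm:conc},
\begin{equation}\label{eq:rate}
\mathcal E_r\le\varepsilon_r+nC_{r,\tau}(2+C_{r,\tau})\,\eta_s
=\varepsilon_r+O\Big(\sqrt{\log(M_r/\delta)/\Ns}\Big),
\end{equation}
where the implied constant depends only on $n$, $r$ and $\tau$.
\end{theorem}

\noindent\emph{Proof sketch.}
A score that is still positive has never been clipped, so the noisy run is an ordinary Cholesky factorization of the measured data. This gives \eqref{eq:row} and \eqref{eq:key}. Both pivot blocks have trace $r$ and determinant at least $\tau^{r-1}$, so their eigenvalues are at least $\tau^{r-1}/\e$. Substitution yields \eqref{eq:factor}.

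\medskip
Theorem~\ref{thm:main} contains the original statement, with $C_{r,\tau,B,\kappa}=C_{r,\tau}$. Its proof uses no monotonicity or positivity of intermediate residuals, no estimate of the score error, and no induction on errors. It also does not use the rule by which the pivots were chosen.

\textbf{A bound in observed quantities.}
The next result is not needed for Theorem~\ref{thm:main}. It replaces the determinant estimate by the measured spectrum, and then uses the greedy rule. Let $\wh\lambda$ be the least eigenvalue of $\wh\W=(\wh K_{p_up_t})_{u,t\le r}$, and let $\wh\tau=\min_{t\le r}\wh s_{p_t,t-1}$.

\begin{proposition}[Observed conditioning]\label{prop:observed}
Suppose the comparator is defined, that is, $d_{p_t,t-1}>0$ for all $t\le r$, and every measured entry is within $\eta$ of its true value. Then $\wh\lambda>0$, and the conclusions of Theorem~\ref{thm:main} hold with $C_{r,\tau}$ replaced by
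\[
4r/\wh\lambda\;\le\;r4^r/\wh\tau .
\]
\end{proposition}

Both $\wh\lambda$ and $\wh\tau$ are available at the end of a run, and the stopping rule ensures $\wh\tau>\varepsilon$. Table~\ref{tab:compare} compares the constants. For its first row, the sequences in the original proof satisfy $C_a^{(1)}=\tau^{-1/2}$ and $C_a^{(t)}\ge B\kappa\tau^{-3/2}C_a^{(t-1)}$ with $B,\kappa\ge1$, and the final constant is at least $C_a^{(r)}$.

\begin{table}[h]
\centering\small
\caption{Hypotheses and constants in the bound on $\Delta_r/(\sqrt n\,\eta)$.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Analysis & Hypotheses on the path & Constant\\
\midrule
\citet{DoNguyen2026a} & both pivot floors, row bound $B$ & recursive, at least $\tau^{1-3r/2}$\\
Theorem~\ref{thm:main} & both pivot floors & $2\e r\tau^{1-r}$\\
Proposition~\ref{prop:observed} & observed floor, positive exact pivots & $r4^r/\tau$\\
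\bottomrule
\end{tabular}
\end{table}

\subsection{Consequences for the QSVM}

Take labels $y_i\in\{-1,1\}$, and let $\mathbf Y=\operatorname{diag}(\mathbf y)$ and $\mathcal A=\{\al\in[0,C]^n:\mathbf y^\top\al=0\}$. The dual objective is $J_{\K}(\al)=\frac12\al^\top\mathbf Y\K\mathbf Y\al-\mathbf 1^\top\al$, with minimum $J^\star$ and set of minimizers $\mathcal A^\star$ in $\mathcal A$. Let $\wt\al$ minimize $J_{\wt\K}$ over $\mathcal A$, let $\al^\circ$ be the point of $\mathcal A^\star$ nearest to $\wt\al$, and put $\rho=\|\wt\al-\al^\circ\|_2$.

For a test point $\mathbf z$, let $\mathbf k_{\mathbf z}\in[0,1]^n$ be its vector of kernel values and $\wt{\mathbf k}_{\mathbf z}$ any approximation of it. With intercepts $b^\circ$ and $\wt b$, the decision values are $f(\mathbf z)=(\al^\circ)^\top\mathbf Y\mathbf k_{\mathbf z}+b^\circ$ and $\wt f(\mathbf z)=\wt\al^\top\mathbf Y\wt{\mathbf k}_{\mathbf z}+\wt b$.

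\begin{theorem}[Stability of training and prediction]\label{thm:svm}
For every $\al\in\mathcal A$,
\[
|J_{\K}(\al)-J_{\wt\K}(\al)|\le\tfrac12\|\al\|_2^2\,\mathcal E_r\le\tfrac12nC^2\mathcal E_r .
\]
Moreover, $0\le J_{\K}(\wt\al)-J^\star\le nC^2\mathcal E_r$ and
\[
|f(\mathbf z)-\wt f(\mathbf z)|\le\sqrt n\,\rho+C\sqrt n\,\|\mathbf k_{\mathbf z}-\wt{\mathbf k}_{\mathbf z}\|_2+|b^\circ-\wt b| .
\]
If $J_{\K}(\al)-J^\star\ge\frac\mu2\operatorname{dist}(\al,\mathcal A^\star)^2$ on $\mathcal A$ for some $\mu>0$, then
\[
\rho\le\min\Big\{2C\sqrt n\,\mathcal E_r/\mu,\ \sqrt{2nC^2\mathcal E_r/\mu}\Big\}.
\]
\end{theorem}

Apart from the first entry of the minimum, this is Theorem~3 of \citet{DoNguyen2026a}. That entry is linear in $\mathcal E_r$, and comes from the usual argument for stability of minimizers under quadratic growth \citep{Bonnans2000}.

\section{CONCLUSION}

Finite-shot pivoted Cholesky factorization is exact factorization of the measured data. Its stability therefore reduces to comparing two $r\times r$ triangular matrices, which one entrywise inequality accomplishes. This proves the ICAQKL stability theorem with fewer hypotheses and an explicit constant. The a priori constants remain exponential in $r$, and we do not claim that they are optimal. As in the original theorem, the structural error $\varepsilon_r$ is isolated but not estimated.

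\appendix

\section{THEORETICAL ANALYSIS}

Appendix~\ref{app:main} is the whole proof of the main theorem. The remaining subsections prove the refinement and the two companion results.

\subsection{Stability of the Factor and the Kernel}\label{app:main}

Collect the measured data in $\wh\cc_i=(\wh K_{ip_t})_{t\le r}$ and $\wh\W=(\wh K_{p_up_t})_{u,t\le r}$. Let $\wh\T$ be the $r\times r$ lower triangular matrix with $\wh T_{t\ell}=\wh G_{p_t\ell}$ for $\ell\le t$. Define $\cc_i,\W,\T$ from $\K$ and $\G$ in the same way.

\begin{lemma}[Exactness on the measured data]\label{lem:block}
If the pivots in \eqref{eq:noisy} and \eqref{eq:exact} are positive, then
\[
\wh T_{tt}=\sqrt{\wh s_{p_t,t-1}},\qquad \wh\T\wh\g_i=\wh\cc_i,\qquad \wh\T\wh\T^\top=\wh\W .
\]
The same identities hold without hats, with $d$ in place of $\wh s$.
\end{lemma}

\begin{proof}
A score that reaches zero stays there. The positive score $\wh s_{p_t,t-1}$ has therefore never been clipped, and equals $1-\sum_{\ell<t}\wh G_{p_t\ell}^2$. Taking $i=p_t$ in \eqref{eq:noisy} gives the first identity. Clearing the denominator in \eqref{eq:noisy} now gives
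\[
\textstyle\sum_{\ell\le t}\wh T_{t\ell}\wh G_{i\ell}=\wh K_{ip_t},
\]
which is the second. For $i=p_u$ with $u\ge t$, this says that $\wh\T\wh\T^\top$ and $\wh\W$ agree in position $(u,t)$. Both are symmetric, so they are equal. For the comparator, $d_{p_t,t-1}=1-\sum_{\ell<t}G_{p_t\ell}^2$ by definition, and the rest is identical.
\end{proof}

\begin{lemma}[Triangular comparison]\label{lem:tri}
If $\X$ is lower triangular with positive diagonal, then $\|\X-\I\|_F\le\|\X-\X^{-\top}\|_F$.
\end{lemma}

\begin{proof}
The matrix $\X^{-\top}$ is upper triangular with diagonal entries $1/X_{tt}$. Below the diagonal, $\X-\I$ and $\X-\X^{-\top}$ coincide. Above it, $\X-\I$ vanishes. On it, $|x-1|\le|x-1|(1+1/x)=|x-1/x|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Conditioning.}
Put $\lambda=\tau^{r-1}/\e$. By Lemma~\ref{lem:block}, each of $\W$ and $\wh\W$ is positive definite, and its determinant is the product of its pivots, hence at least $\tau^{r-1}$. Each has trace $r$. If $\omega_1\le\dots\le\omega_r$ are the eigenvalues of either one, then $\omega\le\e^{\omega-1}$ gives $\omega_2\cdots\omega_r\le\e^{r-(r-1)}=\e$. Thus $\omega_1\ge\lambda$, so $\|\T^{-1}\|_2$ and $\|\wh\T^{-1}\|_2$ are at most $\lambda^{-1/2}$.

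\emph{Rows.}
The kernel matrix of the pivots together with sample $i$ is $\left(\begin{smallmatrix}\W&\cc_i\\ \cc_i^\top&1\end{smallmatrix}\right)\succeq0$. Evaluating its quadratic form at $(-\W^{-1}\cc_i,1)$ shows that
\begin{equation}\label{eq:unit}
\|\g_i\|_2^2=\cc_i^\top\W^{-1}\cc_i\le1 .
\end{equation}
The matrix $\X=\wh\T^{-1}\T$ is lower triangular with positive diagonal, and
\[
\X-\X^{-\top}=\wh\T^{-1}\big(\T\T^\top-\wh\T\wh\T^\top\big)\T^{-\top}=\wh\T^{-1}(\W-\wh\W)\T^{-\top}.
\]
Since $\|\W-\wh\W\|_F\le r\eta$, Lemma~\ref{lem:tri} gives $\|\X-\I\|_F\le r\eta/\lambda$. Also $\wh\g_i=\wh\T^{-1}\wh\cc_i$ and $\X\g_i=\wh\T^{-1}\cc_i$, which proves \eqref{eq:row}. Using $\|\wh\cc_i-\cc_i\|_2\le\sqrt r\,\eta$, \eqref{eq:unit} and $r/\lambda\ge1$, we obtain
\[
\|\wh\g_i-\g_i\|_2\le\sqrt{r/\lambda}\;\eta+(r/\lambda)\,\eta\le2r\eta/\lambda=C_{r,\tau}\,\eta .
\]
Summing squares over $i$ gives $\Delta_r\le\|\wh\G-\G\|_F\le\sqrt n\,C_{r,\tau}\,\eta$, which completes \eqref{eq:factor}.

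\emph{Kernel.}
As in the original proof, write
\[
\K-\wt\K=(\K-\G\G^\top)-\G(\wh\G-\G)^\top-(\wh\G-\G)\wh\G^\top .
\]
Since $\|\wh\G\|_2\le\beta_r+\Delta_r$, this gives \eqref{eq:kernel}. Finally, $\beta_r\le\sqrt n$ by \eqref{eq:unit}. True and measured entries lie in $[0,1]$, so on the event of Theorem~\ref{thm:conc} we may take $\eta=\min\{\eta_s,1\}$. Substituting \eqref{eq:factor} into \eqref{eq:kernel} gives \eqref{eq:rate}.
\end{proof}

\subsection{Observed Conditioning}

\begin{proof}[Proof of Proposition~\ref{prop:observed}]
Lemma~\ref{lem:block}, \eqref{eq:row} and \eqref{eq:unit} need only positive pivots. In particular $\wh\W=\wh\T\wh\T^\top$ is positive definite with trace $r$, so $0<\wh\lambda\le1$. Put $\theta=r\eta/\wh\lambda$. From $\X\X^\top-\I=\wh\T^{-1}(\W-\wh\W)\wh\T^{-\top}$ we get $\|\X\X^\top-\I\|_F\le\theta$.

If $\theta\le8/9$, then $\|\X^{-1}\|_2\le3$, and Lemma~\ref{lem:tri} gives
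\[
\|\X-\I\|_2\le\|(\X\X^\top-\I)\X^{-\top}\|_F\le3\theta .
\]
If $\theta>8/9$, then $\|\X-\I\|_2\le1+\sqrt{1+\theta}\le2+\theta/2\le3\theta$. The first term of \eqref{eq:row} has norm at most $(r/\wh\lambda)^{1/2}\eta\le\theta$. Hence $\|\wh\g_i-\g_i\|_2\le4\theta$, and the other conclusions follow as in Appendix~\ref{app:main}.

It remains to show that $1/\wh\lambda\le4^{r-1}/\wh\tau$. For $\ell<t$, the score of $p_t$ is still positive after step $\ell$, and $p_\ell$ was chosen greedily. Therefore
\[
\wh T_{t\ell}^2<\wh s_{p_t,\ell-1}\le\wh s_{p_\ell,\ell-1}=\wh T_{\ell\ell}^2 .
\]
So $\wh\T=\mathbf L\operatorname{diag}(\wh T_{11},\dots,\wh T_{rr})$, where $\mathbf L$ is unit lower triangular with entries in $[-1,1]$. If $\mathbf L\mathbf v=\mathbf b$, then $|v_t|\le\|\mathbf b\|_\infty+\sum_{\ell<t}|v_\ell|$, whence $|v_t|\le2^{t-1}\|\mathbf b\|_\infty$. The same argument, run backwards, applies to $\mathbf L^\top$. Thus $\|\mathbf L^{-1}\|_2^2\le\|\mathbf L^{-1}\|_1\|\mathbf L^{-1}\|_\infty\le4^{r-1}$, and $1/\wh\lambda=\|\wh\T^{-1}\|_2^2\le4^{r-1}/\wh\tau$.
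\end{proof}

\subsection{Concentration and QSVM Stability}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
We repeat the argument of \citet{DoNguyen2026a}. By \citet{Hoeffding1963}, the mean of $\Ns$ independent $[0,1]$-valued variables deviates from its expectation by more than $\eta$ with probability at most $2\exp(-2\Ns\eta^2)$. The history before the $m$th measurement determines whether it is made and which entry it concerns, and its shots are fresh. Conditionally on that history, it is made and errs by more than $\eta_s$ with probability at most $\delta/M_r$. Take expectations and sum over $m\le M_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
Let $\mathbf H=\mathbf Y(\K-\wt\K)\mathbf Y$. This matrix is symmetric with $\|\mathbf H\|_2=\mathcal E_r$, and $J_{\K}(\al)-J_{\wt\K}(\al)=\frac12\al^\top\mathbf H\al$. The first claim follows because $\|\al\|_2\le C\sqrt n$ on $\mathcal A$. Since $J_{\wt\K}(\wt\al)\le J_{\wt\K}(\al^\circ)$,
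\[
0\le J_{\K}(\wt\al)-J^\star\le\tfrac12(\wt\al-\al^\circ)^\top\mathbf H(\wt\al+\al^\circ)\le C\sqrt n\,\mathcal E_r\,\rho\le nC^2\mathcal E_r ,
\]
where $\rho\le C\sqrt n$ because both points lie in $[0,C]^n$. Under quadratic growth, $\mu\rho^2/2$ is at most each of the last two expressions, which gives both bounds on $\rho$. Finally,
\[
f(\mathbf z)-\wt f(\mathbf z)=(\al^\circ-\wt\al)^\top\mathbf Y\mathbf k_{\mathbf z}+\wt\al^\top\mathbf Y(\mathbf k_{\mathbf z}-\wt{\mathbf k}_{\mathbf z})+(b^\circ-\wt b),
\]
and the Cauchy--Schwarz inequality with $\|\mathbf k_{\mathbf z}\|_2\le\sqrt n$ gives the prediction bound.
\end{proof}

\end{document}
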